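# Exact Sparsity Laws for Adaptive Optimizers with Sparse Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue et al. added a sparse group lasso penalty to adaptive optimizers in order to delete useless features, and bounded the regret. We determine how often a useless feature is actually deleted, in the smooth stochastic convex setting with Adagrad-type or SGD step sizes and with or without momentum. For the update covered by their regret bound, and a well-specified model, useless groups are deleted asymptotically independently, however strongly the features are correlated. A group of size $d$ is deleted with limiting probability $1/\mathbb E\big(1+R/(\lambda_{21}\sqrt{bd})\big)^d$, where $b$ is the batch size and $R$ is a standard Rayleigh variable. This number depends on neither the data distribution nor the learning rate. For the modified update that they implement, which contains FTRL-Proximal, the deletion probability is asymptotic to an explicit multiple of $t^{-d/4}$ under nonlattice noise. Almost surely, that update deletes a useless group infinitely often if $d\le4$ and eventually keeps it forever if $d\ge5$.

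## 1 Introduction

Models for click-through rate (CTR) prediction store an embedding vector for each of millions of features, many of which carry no signal. Yue et al. [19] proposed a family of optimizers that set whole embedding vectors to zero during training. Their theory concerns regret, and their evidence for sparsity is experimental. This leaves a basic question: *if a feature is useless, what is the probability that it is deleted at step $t$?*

In this paper we answer the question asymptotically, with exact constants, both for the update that they analyze and for the update that they implement. The two differ by one matrix inside a norm, and their answers are very different. We first describe the optimizers and earlier work, and then explain why an exact answer exists.

### 1.1 Adaptive Optimizers with Sparse Group Lasso

Let $m_t$, $V_t$ and $\alpha_t$ be the first moment, the diagonal second moment and the step size of an adaptive optimizer. Put $D_t=\sqrt{V_t}/\alpha_t$ and $D_0=0$. The weights $x\in\mathbb R^n$ are split into groups $x^g$ of size $d_g$. The update of [19] is

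$$x_{t+1}=\arg\min_x\ \sum_{j=1}^t\Big(m_j\cdot x+\tfrac12(x-x_j)^T(D_j-D_{j-1})(x-x_j)\Big)+\Psi_t(x),\tag{1}$$

$$\Psi_t(x)=\lambda_1\|x\|_1+\lambda_{21}\sum_g\sqrt{d_g}\,\big\|(A_t^g)^{1/2}x^g\big\|+\lambda_2\|x\|^2,\qquad A_t=\tfrac12D_t+\lambda_2\mathbb I.\tag{2}$$

The matrix $A_t$ is placed in the group penalty only to obtain a closed form. Algorithm 1 of [19] then removes it from the group threshold. With Adagrad [3] and $\lambda_{21}=0$, both versions reduce to FTRL-Proximal [13].

### 1.2 Sparsity of Regularized Methods

For the batch lasso at the critical penalty level, Knight and Fu [9] found a limit law with mass at zero. Bach [1] computed the limiting probability that the batch group lasso selects the correct pattern. Both limits depend on the covariance of the features.

Among online methods, regularized dual averaging [18] uses a cumulative penalty of order $t$. Under a nondegeneracy condition it identifies the active structure of the penalized solution [11, 4]. Steinhardt, Wager and Liang [16] exclude noise features from a streaming lasso under an irrepresentability condition.

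The closest work is that of Chao and Cheng [2]. They derive non-Gaussian diffusion limits for generalized dual averaging as a constant step size tends to zero, and they prove support recovery for least squares with an orthogonal design. Our limiting diffusion is of the same kind. We treat a single run with an adaptive preconditioner and an arbitrary positive definite Hessian, and we obtain the law of the whole sparsity pattern in closed form, with an error rate. To our knowledge, neither this law nor the threshold at dimension four was known.

Several ingredients are classical. The diffusion method for stochastic approximation appears in [14]. The stationary law of unregularized SGD is known to simplify when the noise covariance is proportional to the Hessian [12, 8]. Konakov and Mammen [10] prove local limit theorems for Robbins–Monro schemes with smooth noise densities and steps $t^{-a}$, $a>1/2$. These do not cover a thresholded, adaptively preconditioned recursion with $a=1/2$. We use Lindeberg's replacement method with band-limited test functions, in the spirit of Stone [17].

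### 1.3 Motivation

The following picture is heuristic. The proofs do not rely on it.

While a useless group is zero, its accumulated gradient moves like a random walk. When it crosses the threshold, the group becomes nonzero and the loss pushes it back. Since $D_t$ has order $\sqrt t$, the overshoot has order $t^{1/4}$.

The matrix $A_t^{1/2}$ in (2) also has order $t^{1/4}$. The choice made for algebraic convenience therefore puts (1) exactly at the critical scale. It also makes the threshold region a ball in the metric of the fluctuations, which is why the answer is universal. The implemented threshold has order $1$, so it occupies a fraction of order $t^{-d/4}$ of the region explored. These fractions are summable exactly when $d\ge5$.

### 1.4 Outline of Contents

Section 1.5 fixes notation and states the two external results that we use. Section 2 defines the two update rules. Section 3 gives the sparsity laws and the lemmas behind them. Section 4 discusses their consequences and scope, and Section 5 concludes. The proofs are in Appendices A–D.

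### 1.5 Notations and Technical Background

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbb B$ for the closed unit ball. A superscript $g$ selects the block of group $g$. Put $\mathcal S_r(u)=(1-r/\|u\|)_+u$, with $\mathcal S_r(0)=0$. Positive constants $c,C$ may depend on the problem and the hyperparameters, but not on time.

A sequence is *negligible* if it is $O(t^{-k})$ for every $k$. We write $X_t=\tilde O(a_t)$ if $\mathbb P(\|X_t\|>t^\varepsilon a_t)$ is negligible for every $\varepsilon>0$. Such estimates survive union bounds over polynomially many indices. They also survive conditioning on an event of probability at least $t^{-k}$, for fixed $k$.

**Assumption 1.** The losses $f_1,f_2,\dots$ are i.i.d. random differentiable functions with finite mean $F$.

1. Almost surely, $\nabla f_1$ is bounded by $L$ and is $L$-Lipschitz. Moreover $\inf_{x,i}\mathbb E(\partial_if_1(x))^2>0$.
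2. $F$ is convex with minimizer $x^*$, and $\nabla F(x)=H(x-x^*)+O(\|x-x^*\|^2)$ with $H\succ0$.
3. The noise $\xi_t=\nabla f_t(x^*)$ has covariance $\Sigma\succ0$.

Let $g_t=\nabla f_t(x_t)$ and $\mathcal F_t=\sigma(f_1,\dots,f_t)$. A group is *null* if $x^{*g}=0$, and *active* otherwise.

**Fact 1** (Zaitsev [20]). Let $\xi_1,\dots,\xi_M$ be i.i.d., bounded and centered, with covariance $\Sigma\succ0$. On an extended probability space there is a standard Brownian motion $\beta$ such that, for all $u\ge0$,

$$\mathbb P\Big(\max_{k\le M}\|\xi_1+\dots+\xi_k-\Sigma^{1/2}\beta(k)\|>C\log M+u\Big)\le Ce^{-cu}.$$

The constants depend only on the law of $\xi_1$.

**Fact 2** (Eberle [5], Corollary 2). Let $dX=a(X)\,d\tau+\sigma\,d\beta$, where $a$ is Lipschitz and $\sigma\succ0$ is constant. Suppose that for some $P\succ0$ we have $(x-y)\cdot P(a(x)-a(y))\le-c\|x-y\|^2$ whenever $\|x-y\|$ is large enough. Then the transition kernels satisfy $W_1(\nu_1p_\tau,\nu_2p_\tau)\le Ce^{-c\tau}W_1(\nu_1,\nu_2)$ in the Wasserstein distance $W_1$. In particular, there is a unique invariant law with finite mean.

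## 2 Algorithm

### 2.1 Closed-form Solution

Fix a deterministic $x_1$, put $z_0=0$, and define

$$z_t=z_{t-1}+m_t-(D_t-D_{t-1})x_t,\qquad s_{t,i}=-\operatorname{sign}(z_{t,i})\,(|z_{t,i}|-\lambda_1)_+.\tag{3}$$

With $B_t=2A_t$, consider the rules

$$x_{t+1}^g=(B_t^g)^{-1}\Big(1-\frac{\lambda_{21}\sqrt{d_g}}{\|(A_t^g)^{-\theta}s_t^g\|}\Big)_+s_t^g,\tag{4}$$

where the right side is $0$ if $s_t^g=0$.

**Theorem 1.** *The minimizer in (1) is given by (4) with $\theta=1/2$.*

The short proof is in Appendix A. This is Theorem 1 of [19] with one exponent corrected, since that statement prints $\theta=1$. We call $\theta=1/2$ the **exact rule**. We call $\theta=0$, which is Algorithm 1 of [19], the **practical rule**.

### 2.2 Concrete Examples

**Optimizers.** Unless stated otherwise, we fix $\alpha,\epsilon_0>0$ and $\gamma\in[0,1)$, and take $\alpha_t=\alpha/\sqrt t$, $m_0=0$ and

$$m_t=\gamma m_{t-1}+(1-\gamma)g_t,\qquad V_t=\mathbb I\quad\text{or}\quad V_t=\frac1t\Big(\epsilon_0\mathbb I+\sum_{j\le t}\operatorname{diag}(g_j^2)\Big).\tag{5}$$

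The first choice of $V_t$ gives the group versions of SGD and momentum SGD. The second gives Group Adagrad when $\gamma=0$. When $\gamma>0$, it gives the group version of Adam with the schedule $\beta_{2,t}=1-1/t$ of [15]. In the two cases, put

$$\bar B=\alpha^{-1}\mathbb I\qquad\text{and}\qquad \bar B=\alpha^{-1}\operatorname{diag}(\Sigma_{ii}^{1/2}),$$

respectively.

**Logistic CTR model.** Let $f_t$ be the mean log-loss of $b$ independent samples $(a,y)$. Suppose that $a$ is bounded, that $\mathbb Eaa^T\succ0$, and that $\mathbb P(y=1\mid a)=p(a):=1/(1+e^{-a\cdot x^*})$. Then $H=\mathbb E[p(a)(1-p(a))aa^T]$ and

$$\Sigma=H/b.\tag{6}$$

Conditioning on the features gives $\mathbb E(\partial_if_1(x))^2\ge H_{ii}/b$ for every $x$, so Assumption 1 holds. Equation (6) is Fisher's information identity, which is shared by all regular well-specified likelihood models.

## 3 Convergence and Sparsity Analysis

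Assumption 1 and (5) are in force throughout this section.

### 3.1 The Exact Rule

Given $b>0$, put $r_g=\lambda_{21}\sqrt{bd_g}$ and

$$U_t^g=\begin{cases}\sqrt b\,(A_t^g)^{-1/2}s_t^g&g\text{ null},\\ 2\sqrt b\,(A_t^g)^{1/2}(x_{t+1}^g-x^{*g})&g\text{ active}.\end{cases}\tag{7}$$

For a null group, the exact rule says that $2\sqrt b\,(A_t^g)^{1/2}x_{t+1}^g=\mathcal S_{r_g}(U_t^g)$.

Let $U$ be a random vector with **independent** blocks. Its active blocks are standard Gaussian, and a null block has density proportional to

$$\exp\big(-\tfrac12(\|u\|-r_g)_+^2\big),\qquad u\in\mathbb R^{d_g}.\tag{8}$$

**Theorem 2.** *Consider the exact rule with $\lambda_{21}>0$. Then $U_t$ converges in law to $U$ if and only if $\Sigma=H/b$. In that case, for each $t$ the two can be coupled so that $U_t-U=\tilde O(t^{-1/4})$.*

The proof is in Appendix B. Up to scaling, the integral of (8) is the Wills functional of a ball in Hadwiger's form [7]. Let $R\ge0$ satisfy $\mathbb P(R>u)=e^{-u^2/2}$, and define

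$$\Pi_d(r)=\frac1{\mathbb E(1+R/r)^d}=\Big(\sum_{k=0}^d\binom dk2^{k/2}\,\Gamma(1+k/2)\,r^{-k}\Big)^{-1}.\tag{9}$$

**Corollary 1.** *Consider the exact rule with $\lambda_{21}>0$, and assume (6). Let $\mathcal N$ be the set of null groups. For every $\mathcal D\subseteq\mathcal N$ and $\varepsilon>0$,*

$$\mathbb P\big(\{g:x_{t+1}^g=0\}=\mathcal D\big)=\prod_{g\in\mathcal D}\Pi_{d_g}(r_g)\prod_{g\in\mathcal N\setminus\mathcal D}\big(1-\Pi_{d_g}(r_g)\big)+O(t^{-1/4+\varepsilon}).\tag{10}$$

The proof is in Appendix D.4. The limit does not involve $H$, $x^*$, $\alpha$, $\gamma$, $\lambda_1$, $\lambda_2$ or the choice of $V_t$ in (5). By Theorem 2, the active weights have a centered Gaussian limit that does not involve the penalty.

### 3.2 The Practical Rule

Fix a null group $g$ of size $d$. The practical rule deletes it exactly when $-z_t^g$ lies in

$$K=[-\lambda_1,\lambda_1]^d+\lambda_{21}\sqrt d\,\mathbb B.$$

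Let $\Lambda\succ0$ be the solution of

$$H\bar B^{-1}\Lambda+\Lambda\bar B^{-1}H=\Sigma.\tag{11}$$

Under (6) we have $\Lambda=\bar B/(2b)$, but (6) is not needed here.

Call $\xi_1^g$ *nonlattice* if $|\mathbb Ee^{i\omega\cdot\xi_1^g}|<1$ for all $\omega\ne0$. In the logistic model this holds, for example, when $a^g$ has a conditional density given the other features.

**Theorem 3.** *Consider the practical rule with $\lambda_1+\lambda_{21}>0$. Let $g$ be a null group of size $d$ with $\xi_1^g$ nonlattice. Then*

$$\lim_{t\to\infty}t^{d/4}\,\mathbb P(x_{t+1}^g=0)=c_*:=\frac{\operatorname{vol}(K)}{\sqrt{(2\pi)^d\det\Lambda^g}}.\tag{12}$$

*Let $Z_T=\#\{t\le T:x_{t+1}^g=0\}$.*

1. *If $d\ge5$, then almost surely $x_t^g\ne0$ for all large $t$.*
2. *If $d\le4$, then almost surely $x_t^g=0$ for infinitely many $t$. In probability, $Z_T/T^{1-d/4}\to4c_*/(4-d)$ for $d\le3$, and $Z_T/\log T\to c_*$ for $d=4$.*

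The proof is in Appendix C. For a null coordinate of FTRL-Proximal with nonlattice noise, (6) and (12) give

$$\mathbb P(x_{t+1,i}=0)\sim2\lambda_1\sqrt{\alpha b/\pi}\;(\Sigma_{ii}t)^{-1/4}.$$

### 3.3 The Underlying Diffusion

Both theorems concern the centered accumulator

$$v_t=-z_t-B_tx^*-\frac{\gamma}{1-\gamma}m_t,\qquad w_t=t^{-1/4}v_t.\tag{13}$$

The last term of $v_t$ removes the momentum, as is usual in heavy-ball analyses [6]. Indeed, $g_t=m_t+\frac\gamma{1-\gamma}(m_t-m_{t-1})$, so for $t\ge2$,

$$v_t=v_{t-1}-g_t+(B_t-B_{t-1})(x_t-x^*).\tag{14}$$

**Lemma 1.** *For either rule, $x_t-x^*=\tilde O(t^{-1/4})$ and $w_t=\tilde O(1)$. Moreover $B_t/\sqrt t=\bar B+\tilde O(t^{-1/4})$ and $B_t-B_{t-1}=\tilde O(t^{-1/2})$.*

For the practical rule, put $\phi(w)=\frac12w^T\bar B^{-1}w$. For the exact rule, put $\rho_g=\lambda_{21}\sqrt{d_g/2}$. For an active group, let $e_g$ be the unit vector along $(\bar B^g)^{1/2}x^{*g}$. Then put

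$$\phi(w)=\frac12\sum_{g\text{ null}}\big(\|(\bar B^g)^{-1/2}w^g\|-\rho_g\big)_+^2+\frac12\sum_{g\text{ active}}\big\|(\bar B^g)^{-1/2}w^g-\rho_ge_g\big\|^2.\tag{15}$$

In both cases $\phi$ is convex, $\nabla\phi$ is Lipschitz, and $\nabla\phi(w)-\bar B^{-1}w$ is bounded.

**Lemma 2.** *For either rule,*

$$B_t^{-1/2}s_t=B_t^{1/2}x^*+\bar B^{-1/2}w_t+\tilde O(t^{-1/4}),\tag{16}$$

$$t^{1/4}(x_{t+1}-x^*)=\nabla\phi(w_t)+\tilde O(t^{-1/4}).\tag{17}$$

Consider the diffusion

$$dX=-H\nabla\phi(X)\,d\tau+\Sigma^{1/2}d\beta.\tag{18}$$

Fact 2 applies with $P=H^{-1}$. Let $\nu$ be the invariant law.

**Lemma 3.** *Fix $k\ge0$ and put $M_T=\lceil\sqrt T\log^2T\rceil$. Let $\mathcal C\in\mathcal F_{T-M_T}$ satisfy $\mathbb P(\mathcal C)\ge T^{-k}$. Under $\mathbb P(\cdot\mid\mathcal C)$, one can couple $w_T$ with $W\sim\nu$ so that $w_T-W=\tilde O(T^{-1/4})$, uniformly in $\mathcal C$.*

The three lemmas are proved in Appendices D.1–D.3.

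## 4 Discussion

**Choosing $\lambda_{21}$.** The function $\Pi_d$ increases continuously from $0$ to $1$. Under (6), the exact rule can therefore be set to any asymptotic false inclusion rate before seeing data. For instance,

$$\Pi_1(r)=\frac r{r+\sqrt{\pi/2}},\qquad\Pi_2(r)=\frac{r^2}{r^2+\sqrt{2\pi}\,r+2}.$$

With $b=512$ and $d=8$, formula (9) gives about $0.52$ at $\lambda_{21}=0.25$ and about $0.85$ at $\lambda_{21}=1$.

**$\ell_1$ vs. $\ell_{21}$.** Under the exact rule, $\lambda_1$ has no effect on the limit. Under the practical rule, the penalties enter (12) only through $\operatorname{vol}(K)$. At equal strength, a pure group penalty deletes a null group $d^{d/2}\operatorname{vol}(\mathbb B)/2^d$ times as often as a pure $\ell_1$ penalty. This factor is about $65$ for $d=8$, and it points in the direction observed in [19].

**Embedding dimension.** Suppose that $d\to\infty$ and $r/d\to c\in(0,\infty)$. Dominated convergence gives $\Pi_d(r)\to1/\mathbb Ee^{R/c}$. If instead $r/d\to0$, Bernoulli's inequality gives $\Pi_d(r)\to0$. Thus the customary weight $\sqrt d$ is too small for large groups under the exact rule. A nondegenerate deletion rate requires a weight of order $d$.

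**Adam with a fixed $\beta_2$.** Some restriction on $V_t$, such as (5), is necessary. With an exponential moving average, the penalty (2) keeps fluctuating, and the fluctuations push the weights outward.

**Proposition 1.** *Let Assumption 1 hold with $n=1$ and $x^*\ne0$, and suppose that $\xi_1^2$ is not almost surely constant. Let $\lambda_1=\lambda_2=0<\lambda_{21}$. Keep $m_t$ and $\alpha_t$ as in Section 2.2, but take $V_0=0$, $V_t=\beta_2V_{t-1}+(1-\beta_2)g_t^2$ and $D_t=(\sqrt{V_t}+\epsilon_0)/\alpha_t$, with $\beta_2\in[0,1)$ fixed. Then the exact rule satisfies $\mathbb P(x_t\to x^*)=0$.*

The proof is in Appendix D.5. Plain Adam can also miss the minimizer for suitable noise [15]. Here the penalty causes the failure, for every noise law of nonconstant magnitude. This does not conflict with the regret bound of [19], which requires $A_t$ to be nondecreasing.

**Scope.** Our results are asymptotic in $t$ at fixed $n$, and their constants depend on the conditioning of $H$. They do not describe features seen only a few times, which are common in the one-epoch neural network experiments of [19]. We do not analyze the variant $\theta=1$ or the practical rule with fixed $\beta_2$, and we report no experiments.

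## 5 Conclusion

We have computed the long-run sparsity of two adaptive sparse group lasso updates. For well-specified models, the exact rule behaves asymptotically like a family of independent tests whose levels are known in advance. The practical rule loses its sparsity at the rate $t^{-d/4}$, and it stops deleting groups of size five or more altogether. Natural next steps are a number of features that grows with $t$, and the degenerate Hessians of neural networks.

# Appendix

## A Proof of Theorem 1

Fix a group, drop the indices, and put $\lambda=\lambda_{21}\sqrt d$. Up to a constant, the objective is the strictly convex function

$$z\cdot x+x^TAx+\lambda_1\|x\|_1+\lambda\|A^{1/2}x\|.$$

Let $x$ be given by (4) with $\theta=1/2$. It is either zero or has the sign pattern of $s$, so $-z-s\in\lambda_1\partial\|x\|_1$.

If $x\ne0$, then $s-2Ax=\lambda s/\|A^{-1/2}s\|=\lambda Ax/\|A^{1/2}x\|$, which is the gradient of the last term. If $x=0$, then $s\in\lambda A^{1/2}\mathbb B$, which is the subdifferential of that term at $0$. In both cases, zero is a subgradient of the objective at $x$. ∎

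## B Proof of Theorem 2

Define an invertible affine map $\Phi$ by

$$\Phi(w)^g=\begin{cases}\sqrt{2b}\,(\bar B^g)^{-1/2}w^g&g\text{ null},\\ \sqrt{2b}\,\big((\bar B^g)^{-1/2}w^g-\rho_ge_g\big)&g\text{ active}.\end{cases}$$

Lemmas 1 and 2 give $U_t=\Phi(w_t)+\tilde O(t^{-1/4})$. Lemma 3, without conditioning, then gives a coupling with $U_t=\Phi(W)+\tilde O(t^{-1/4})$ and $W\sim\nu$.

Let $\mu$ be the probability measure with density proportional to $e^{-2b\phi}$. Since $r_g=\sqrt{2b}\,\rho_g$, formula (15) shows that $\Phi$ maps $\mu$ to the law of $U$. It remains to prove that $\nu=\mu$ if and only if $\Sigma=H/b$.

Suppose that $\Sigma=H/b$. Then $Y=\Sigma^{-1/2}X$ solves $dY=-\nabla\psi(Y)\,d\tau+d\beta$ with $\psi(y)=b\phi(\Sigma^{1/2}y)$. This Langevin diffusion has invariant density proportional to $e^{-2\psi}$. Hence $\nu=\mu$.

Conversely, suppose that $\nu=\mu$. Let $\mathcal L$ be the generator of (18), and let $h$ be a quadratic polynomial. Since $\mu$ has all moments, Itô's formula gives $\int\mathcal Lh\,d\mu=0$. On the other hand, integration by parts gives

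$$\int\mathcal Lh\,d\mu=\int\Big(-H\nabla\phi\cdot\nabla h+\tfrac12\operatorname{tr}(\Sigma\nabla^2h)\Big)d\mu=\tfrac12\operatorname{tr}\big((\Sigma-H/b)\nabla^2h\big).$$

As $\nabla^2h$ is an arbitrary symmetric matrix, $\Sigma=H/b$. ∎

## C Proof of Theorem 3

Lemma 3 locates $v_t$ only to within $t^\varepsilon$, whereas $K$ has bounded size. We close this gap by comparing the last steps with a random walk.

### C.1 Perturbed Random Walks

Let $\eta_1,\eta_2,\dots$ be i.i.d., bounded, centered and nonlattice in $\mathbb R^d$. Suppose that they are adapted to a filtration and that each is independent of the preceding $\sigma$-field. Let

$$Y_k=Y_{k-1}+\eta_k+\delta_k$$

be an adapted process with $\|\delta_k\|\le\delta\le1$. Put

$$q_k=\sup_y\mathbb P(Y_k\in y+[0,1]^d),\qquad P_kh(x)=\mathbb Eh(x+\eta_1+\dots+\eta_k).$$

Let $\mathcal H$ be the class of real functions whose Fourier transform is smooth and compactly supported. Fix $h_0\in\mathcal H$ with $h_0\ge\mathbf 1_{[0,1]^d}$. The square of a suitably rescaled member of $\mathcal H$ will do.

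**Lemma 4.** *For $h\in\mathcal H$, the following hold with constants that depend only on $h$ and the law of $\eta_1$.*

*(a) $\|P_kh\|_\infty\le C(k+1)^{-d/2}$, and*

$$\|\nabla P_kh(x)\|\le C(k+1)^{-(d+1)/2}\big(1+\|x\|/\sqrt{k+1}\big)^{-d-1}.$$

*(b) For $j<k$ and all $y$,*

$$|\mathbb Eh(Y_k-y)-\mathbb EP_{k-j}h(Y_j-y)|\le C\delta\sqrt{k-j}\,\max_{j\le i<k}q_i.$$

*(c) If $\delta\sqrt k\le c$, then $q_k\le C(k+1)^{-d/2}$.*

*Proof.* (a) Let $\chi$ be the characteristic function of $\eta_1$. On the support of $\hat h$ we have $|\chi(\omega)|\le e^{-c\|\omega\|^2}$ and $\|\nabla\chi(\omega)\|\le C\|\omega\|$, and the higher derivatives of $\chi$ are bounded. Fourier inversion gives the first bound.

By the product rule, each derivative of order $l\le d+1$ of $\omega\hat h(\omega)\chi(\omega)^k$ is bounded by $C(k+1)^{(l-1)/2}e^{-c(k+1)\|\omega\|^2}$. Integration by parts in the inversion formula gives

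$$\|x\|^l\,\|\nabla P_kh(x)\|\le C(k+1)^{(l-1-d)/2}.$$

The cases $l=0$ and $l=d+1$ give the second bound.

(b) Since $\eta_i$ is independent of $Y_{i-1}$, the difference telescopes as

$$\sum_{i=j+1}^k\mathbb E\big[P_{k-i}h(Y_{i-1}+\eta_i+\delta_i-y)-P_{k-i}h(Y_{i-1}+\eta_i-y)\big].$$

The $i$-th term is at most $\delta\,\mathbb E\sup_{\|u\|\le C}\|\nabla P_{k-i}h(Y_{i-1}-y+u)\|$ in absolute value. We can bound this using the supremum in (a), or by summing (a) over unit cubes. Together these give the bound

$$C\delta\min\big\{(k-i+1)^{-(d+1)/2},\ (k-i+1)^{-1/2}q_{i-1}\big\}.\tag{19}$$

Summing the second expression proves (b).

(c) Put $q^*=\max_{l\le k}(l+1)^{d/2}q_l$. For $1\le l\le k$, telescope from $0$ to $l$ with $h=h_0$. Use the first expression in (19) for $i\le l/2$ and the second for $i>l/2$. With (a), this gives

$$q^*\le C+C\delta\sqrt k\,(1+q^*).$$

If $\delta\sqrt k$ is small enough, it follows that $q^*\le C$. ∎

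### C.2 Deletion Probabilities

Let $\mathcal E_t=\{x_{t+1}^g=0\}\in\mathcal F_t$. For large $T$, put

$$\kappa=\frac1{4(d+1)},\qquad N=\lfloor T^{1/2-\kappa}\rfloor,\qquad\delta=T^{(\kappa-1)/4},$$

so that $\delta\sqrt N\le T^{-\kappa/4}$.

By (14) and Lemma 1, for $T/2\le t\le T$ we have $v_t^g=v_{t-1}^g-\xi_t^g+\delta_t$ with $\delta_t=\tilde O(T^{-1/4})$. Given a starting time $t_1\ge T/2$, define $Y_t$ by the same recursion from $Y_{t_1}=v_{t_1}^g$, with $\delta_t$ replaced by $\delta_t\mathbf 1\{\|\delta_t\|\le\delta\}$.

Let $\mathcal C\in\mathcal F_{t_1}$ have probability at least $T^{-d}$. Under $\mathbb P(\cdot\mid\mathcal C)$, Lemma 4 applies to $Y$ with $\eta_t=-\xi_t^g$. Moreover $Y_t=v_t^g$ on $[t_1,T]$, except with negligible probability.

**Short gaps.** Let $1\le k<T$, and let $\mathcal C\in\mathcal F_{T-k}$ satisfy $\mathbb P(\mathcal C)\ge T^{-d}$. On $\mathcal E_T$ we have $\|v_T^g\|\le C$. Taking $t_1=T-\min(k,N)$ in Lemma 4(c) gives

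$$\mathbb P(\mathcal E_T\mid\mathcal C)\le C\min(k,N)^{-d/2}.\tag{20}$$

**Long gaps.** We claim that

$$T^{d/4}\,\mathbb P(\mathcal E_T\mid\mathcal C)\to c_*\quad\text{uniformly over }\mathcal C\in\mathcal F_{\lfloor T-T^{2/3}\rfloor}\text{ with }\mathbb P(\mathcal C)\ge T^{-d}.\tag{21}$$

This contains (12). It suffices to treat an arbitrary sequence of such events. For the rest of C.2, all probabilities are conditional on $\mathcal C$. Take $t_1=T-(d/\kappa+2)N$.

*Step 1: the smoothed law.* For the practical rule, (18) is an Ornstein–Uhlenbeck process and $\nu$ is the centered Gaussian law with covariance $\Lambda$. Let $\varphi$ be the density of its block $g$.

For $t_1\le t\le T$, Lemma 3 gives a coupling with $Y_t=T^{1/4}W^g+\tilde O(1)$. By Lemma 4(a), $P_Nh$ is bounded and has Lipschitz constant $O(T^{-d/4-1/8})$. Let $S_N$ be a sum of $N$ independent copies of $-\xi_1^g$. Then, uniformly in $t$ and $y$,

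$$T^{d/4}\,\mathbb EP_Nh(Y_t-y)=\int h(x)\,\mathbb E\varphi\big(T^{-1/4}(x+y-S_N)\big)\,dx+o(1).\tag{22}$$

The right side is bounded uniformly in $y$. At $y=0$ it tends to $\varphi(0)\int h$, because $T^{-1/4}S_N\to0$ in probability.

*Step 2: a bound on unit cubes.* Lemma 4(b) and (22), with $h=h_0$, give

$$q_t\le CT^{-d/4}+CT^{-\kappa/4}\max_{t-N\le i<t}q_i\qquad(t_1+N\le t\le T).$$

Start from $q_i\le1$ and iterate this inequality $d/\kappa$ times. We obtain $q_t\le CT^{-d/4}$ for $T-2N\le t\le T$.

*Step 3: the local limit.* Fix an integer $k$, and let $\mu_T$ be $T^{d/4}$ times the law of $Y_{T-k}$. By Step 2, $\mu_T$ is uniformly bounded on unit cubes. By Step 2, Lemma 4(b) and (22), we have $\int h\,d\mu_T\to\varphi(0)\int h$ for every $h\in\mathcal H$.

Now let $f$ be continuous with compact support. Convolve it with the rescalings $\sigma^{-d}h(\cdot/\sigma)$ of some $h\in\mathcal H$ of integral one. The resulting functions lie in $\mathcal H$. As $\sigma\to0$, they converge to $f$ in the norm $\sum_{j\in\mathbb Z^d}\sup_{j+[0,1]^d}|\cdot|$. Hence $\mu_T$ converges vaguely to $\varphi(0)$ times Lebesgue measure. In particular, $\mu_T(K')\to\varphi(0)\operatorname{vol}(K')$ for every compact convex set $K'$.

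*Step 4: momentum.* We have $-z_T^g=v_T^g+\frac\gamma{1-\gamma}m_T^g$, and therefore

$$-z_T^g=Y_{T-k}+J+O(\gamma^k)+\tilde O(T^{-1/4}),\qquad J=-\sum_{i=0}^{k-1}(1-\gamma^{i+1})\,\xi_{T-i}^g.$$

The vector $J$ is bounded and independent of $\mathcal F_{T-k}$, and its law does not depend on $T$.

Fix a small $\sigma>0$, and choose $k$ so that the $O(\gamma^k)$ term is below $\sigma/2$. Let $K^-$ and $K^+$ be the inner and outer parallel bodies of $K$ at distance $\sigma$. Then

$$\mathbb E\mu_T(K^--J)-o(1)\le T^{d/4}\,\mathbb P(\mathcal E_T)\le\mathbb E\mu_T(K^+-J)+o(1).$$

By dominated convergence, the two bounds tend to $\varphi(0)\operatorname{vol}(K^-)$ and $\varphi(0)\operatorname{vol}(K^+)$. Letting $\sigma\to0$ proves (21).

### C.3 The Threshold at Dimension Four

Put $\pi_t=\mathbb P(\mathcal E_t)\sim c_*t^{-d/4}$. For $d\ge5$, the Borel–Cantelli lemma proves part 1.

Let $d\le4$. Then $\mathbb EZ_T\sim\frac{4c_*}{4-d}T^{1-d/4}$ for $d\le3$, and $\mathbb EZ_T\sim c_*\log T$ for $d=4$. For large $t$, every $j<t$ has either $\pi_j=0$ or $\pi_j\ge t^{-d}$. In the latter case (20) and (21) are available with $\mathcal C=\mathcal E_j$. We use them to bound

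$$\mathbb EZ_T^2=\mathbb EZ_T+2\sum_{j<t\le T}\mathbb P(\mathcal E_j\cap\mathcal E_t).$$

By (21), the pairs with $t-j\ge t^{2/3}$ contribute at most $(1+o(1))(\mathbb EZ_T)^2$. By (20) and $\kappa d/2<1/8$, the remaining pairs contribute at most

$$C+C\sum_{j\le T}\pi_j\Big(\sum_{k\le Cj^{2/3}}k^{-d/2}+j^{\,2/3+1/8-d/4}\Big).$$

The inner sum is $O(T^{1/3})$ for $d=1$, $O(\log T)$ for $d=2$, and $O(1)$ for $d=3,4$. Since $2/3+1/8<1$, the whole bracket is $o(\mathbb EZ_T)$, uniformly in $j\le T$.

Thus $\operatorname{Var}Z_T=o((\mathbb EZ_T)^2)$, and $Z_T/\mathbb EZ_T\to1$ in probability. As $Z_T$ is nondecreasing, $Z_T\to\infty$ almost surely. ∎

## D Additional Proofs

### D.1 Proof of Lemma 1

**An auxiliary sequence.** Put

$$p_t=v_t-B_t(x_{t+1}-x^*),\qquad y_t=x^*+B_t^{-1}v_t=x_{t+1}+B_t^{-1}p_t.$$

Deterministically, $\|m_t\|\le L$ and $c\mathbb I\preceq B_{t-1}\preceq B_t\preceq C\sqrt t\,\mathbb I$ for $t\ge2$. By (3) and (4),

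$$\|s_t+z_t\|\le C,\qquad\|s_t-B_tx_{t+1}\|\le C\|A_t\|^\theta.$$

Hence $\|p_t\|\le Ct^{1/4}$. Equation (14) gives $v_t=B_t(x_t-x^*)+p_{t-1}-g_t$, so

$$y_t=y_{t-1}-B_{t-1}^{-1}g_t+(B_t^{-1}-B_{t-1}^{-1})(p_{t-1}-g_t).\tag{23}$$

In particular, $\|y_t\|\le Ct^2$ and $\|v_t\|\le Ct^3$ on every sample path.

For small $c_0>0$, let $\mathcal G_t=\{B_{t-1}\succeq c_0\sqrt t\,\mathbb I\}\in\mathcal F_{t-1}$. Assumption 1(1) and Azuma's inequality give $\mathbb P(\mathcal G_t^c)\le Ce^{-ct}$. Since $D_t^2-D_{t-1}^2\preceq C\mathbb I$, on $\mathcal G_t$ we have

$$\|B_t-B_{t-1}\|\le Ct^{-1/2},\qquad\|x_t-y_{t-1}\|\le Ct^{-1/4},\qquad y_t=y_{t-1}-B_{t-1}^{-1}g_t+O(t^{-5/4}).\tag{24}$$

**A drift inequality.** Put $\Delta_t=F(y_t)-F(x^*)$. Assumption 1(2) implies

$$\Delta_t\ge c\min(\|y_t-x^*\|^2,1),\qquad\|\nabla F(y_t)\|^2\ge c\min(\Delta_t,1).\tag{25}$$

Near $x^*$ these bounds follow from $H\succ0$, and elsewhere they follow from convexity.

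Work on $\mathcal G_t$, and write $a=\nabla F(y_{t-1})$ and $\Gamma=a^TB_{t-1}^{-1}a$. Smoothness, (24) and Young's inequality give

$$\Delta_t\le\Delta_{t-1}-\tfrac12\Gamma-a^TB_{t-1}^{-1}\big(g_t-\nabla F(x_t)\big)+C/t.$$

The third term is conditionally centered, and its square is at most $Ct^{-1/2}\Gamma$. Also $\Gamma\ge ct^{-1/2}\min(\Delta_{t-1},1)$ by (25). By Hoeffding's lemma, there is $c_1>0$ such that, on $\mathcal G_t$ and for $0<\mu\le c_1\sqrt t$,

$$\mathbb E[e^{\mu\Delta_t}\mid\mathcal F_{t-1}]\le\exp\Big(\mu\big[\Delta_{t-1}-ct^{-1/2}\min(\Delta_{t-1},1)+C/t\big]\Big).\tag{26}$$

**The last excursion.** Fix $\varepsilon\in(0,1/2)$, and put $\ell=T^{\varepsilon-1/2}$ and $t_0=\lceil T^{\varepsilon/4}\rceil$. Except with negligible probability, $\mathcal G_t$ holds for all $t_0<t\le T+1$. Suppose that this happens and that $\Delta_T>2\ell$.

Let $j\ge t_0$ be the least time such that $\Delta_t>\ell$ for all $t\in[j,T]$. Then $\Delta_j\le\ell_j$, where

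$$\ell_{t_0}=CT^{\varepsilon/2},\qquad\ell_j=\ell+Cj^{-1/2}\quad(j>t_0).$$

Now fix $j$ and take $\mu=c_1\sqrt j$. Iterate (26) from the event $\{\Delta_j\le\ell_j\}$, inserting at each step the indicator of the $\mathcal F_{t-1}$-measurable event $\mathcal G_t\cap\{\Delta_{t-1}>\ell\}$. By Markov's inequality, the probability of such an excursion starting at $j$ is at most

$$\exp\Big(c_1\sqrt j\,\big[\ell_j-2\ell-cT^\varepsilon(1-j/T)+C\log(T/j)\big]\Big).$$

Let $T$ be large. If $j<T/2$, the bracket is at most $-cT^\varepsilon$. If $j\ge T/2$, then $\log(T/j)\le2(1-j/T)$, so the bracket is at most $Cj^{-1/2}-\ell$. In both cases the probability is at most $Ce^{-cT^\varepsilon}$.

Summing over $j$ gives $\Delta_T=\tilde O(T^{-1/2})$. By (24) and (25), both $y_T-x^*$ and $x_{T+1}-x^*$ are $\tilde O(T^{-1/4})$. Hence $w_T=T^{-1/4}B_T(y_T-x^*)=\tilde O(1)$.

**The preconditioner.** The bound on its increments is in (24). The claim about $B_t/\sqrt t$ is immediate when $V_t=\mathbb I$. Otherwise, use $|g_{j,i}^2-\xi_{j,i}^2|\le C\min(1,\|x_j-x^*\|)$. Splitting the sum at $j=\sqrt t$ gives

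$$\sum_{j\le t}(g_{j,i}^2-\xi_{j,i}^2)=\tilde O(t^{3/4}).$$

Hoeffding's inequality gives $\sum_{j\le t}\xi_{j,i}^2=t\Sigma_{ii}+\tilde O(t^{1/2})$. Since $\Sigma_{ii}>0$, the claim follows. ∎

### D.2 Proof of Lemma 2

By (3) and (13), $s_t=B_tx^*+v_t+O(1)$. Multiplying by $B_t^{-1/2}$ and using Lemma 1 gives (16).

For the practical rule, $B_tx_{t+1}=s_t+O(1)$. Hence $B_t(x_{t+1}-x^*)=v_t+O(1)$, and (17) follows from Lemma 1.

The exact rule reads

$$(B_t^g)^{1/2}x_{t+1}^g=\mathcal S_{\rho_g}\big((B_t^g)^{-1/2}s_t^g\big).$$

The map $\mathcal S_{\rho_g}$ is $1$-Lipschitz. For a null group, (16) therefore gives

$$t^{1/4}x_{t+1}^g=(\bar B^g)^{-1/2}\mathcal S_{\rho_g}\big((\bar B^g)^{-1/2}w_t^g\big)+\tilde O(t^{-1/4}).$$

For an active group, the argument of $\mathcal S_{\rho_g}$ equals $t^{1/4}(\bar B^g)^{1/2}x^{*g}+\tilde O(1)$. So $\mathcal S_{\rho_g}$ subtracts $\rho_ge_g+\tilde O(t^{-1/4})$ from it, and (16) gives

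$$t^{1/4}(x_{t+1}^g-x^{*g})=(\bar B^g)^{-1/2}\big((\bar B^g)^{-1/2}w_t^g-\rho_ge_g\big)+\tilde O(t^{-1/4}).$$

The main terms are the blocks of $\nabla\phi(w_t)$. ∎

### D.3 Proof of Lemma 3

Put $M=M_T$, $j=T-M$ and $S=M/\sqrt T$, and work under $\mathbb P(\cdot\mid\mathcal C)$. Lemmas 1 and 2 remain valid on $[j,T]$. The losses after time $j$ remain i.i.d. and independent of $\mathcal F_j$.

**An approximate equation.** Write $g_t=\nabla F(x_t)+\xi_t+\zeta_t$. For $t>j$, the $\zeta_t$ are martingale differences with $\|\zeta_t\|\le2L\|x_t-x^*\|$. Restrict them to the predictable events $\{\|x_t-x^*\|\le T^{\varepsilon-1/4}\}$ and apply Azuma's inequality. This shows that their partial sums over $(j,T]$ are $\tilde O(\sqrt M\,T^{-1/4})=\tilde O(1)$.

On the same interval, $t/T=1+\tilde O(T^{-1/2})$. Assumption 1(2) and Lemmas 1 and 2 give

$$\nabla F(x_t)=T^{-1/4}H\nabla\phi(T^{-1/4}v_{t-1})+\tilde O(T^{-1/2}),$$

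$$(B_t-B_{t-1})(x_t-x^*)=\tilde O(T^{-3/4}).$$

Over $M$ steps, these errors also sum to $\tilde O(1)$.

Apply Fact 1 to $-\xi_{j+1},\dots,-\xi_T$. The Brownian motion can be built from these vectors and auxiliary randomness, so it is independent of $\mathcal F_j$. Put $\hat X(\tau)=T^{-1/4}v_{j+\lfloor\tau\sqrt T\rfloor}$ for $0\le\tau\le S$. Summing (14) and rescaling the Brownian motion gives

$$\hat X(\tau)=\hat X(0)-\int_0^\tau H\nabla\phi(\hat X(u))\,du+\Sigma^{1/2}\beta(\tau)+\mathcal R(\tau),$$

where $\sup_{\tau\le S}\|\mathcal R(\tau)\|=\tilde O(T^{-1/4})$. Between grid points we have used that the Brownian increments are $\tilde O(T^{-1/4})$ and that the drift contributes $\tilde O(T^{-1/2})$.

**Comparison with the diffusion.** Let $X$ solve (18) with the same $\beta$ and with $X(0)=\hat X(0)$. The difference $\Theta=\hat X-\mathcal R-X$ is absolutely continuous, and $\Theta(0)=0$. Since $\nabla\phi$ is monotone and Lipschitz, for almost every $\tau$,

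$$\begin{aligned}\frac12\frac d{d\tau}\,\Theta^TH^{-1}\Theta&=-\Theta\cdot\big(\nabla\phi(\hat X)-\nabla\phi(X)\big)\\&\le-\Theta\cdot\big(\nabla\phi(\hat X)-\nabla\phi(\hat X-\mathcal R)\big)\le C\|\Theta\|\,\|\mathcal R\|.\end{aligned}$$

Thus $\|\Theta(S)\|\le CS\sup_{\tau\le S}\|\mathcal R(\tau)\|$. As $\hat X(S)=w_T$, we obtain $w_T-X(S)=\tilde O(T^{-1/4})$.

**Mixing.** By D.1, $\|X(0)\|\le CT^3$. Fact 2 bounds the $W_1$ distance between the law of $X(S)$ and $\nu$ by $CT^3e^{-c\log^2T}$, which is negligible. Take an optimal coupling of $X(S)$ with $W\sim\nu$. By Markov's inequality, $X(S)-W=\tilde O(T^{-1})$. Gluing the two couplings proves the lemma. ∎

### D.4 Proof of Corollary 1

By Lemma 1, an active group is zero only with negligible probability. A null group is zero exactly when $\|U_t^g\|\le r_g$. The variable $\|U^g\|$ has a bounded density. Under the coupling of Theorem 2, the events $\{\|U_t^g\|\le r_g\}$ and $\{\|U^g\|\le r_g\}$ therefore differ with probability $O(t^{-1/4+\varepsilon})$.

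The latter events are independent across groups. With $d=d_g$ and $r=r_g$, polar coordinates give

$$\mathbb P(\|U^g\|\le r)=\frac{r^d}{r^d+d\int_0^\infty(r+u)^{d-1}e^{-u^2/2}\,du}=\frac{r^d}{\mathbb E(r+R)^d}=\Pi_d(r).$$

This proves (10). ∎

### D.5 Proof of Proposition 1

By symmetry, assume $x^*>0$, and work on the event $\{x_t\to x^*\}$. Put $\rho=\lambda_{21}/\sqrt2$ and $a_t=B_t^{-1/2}$. For large $t$ we have $x_{t+1}>0$, so $-z_t=B_tx_{t+1}+\rho B_t^{1/2}$. Substituting this into (3) gives

$$x_{t+1}-x_t=-a_t^2m_t+\rho(a_t-a_{t-1})+\rho\,\frac{(a_t-a_{t-1})^2}{a_{t-1}}.\tag{27}$$

Here $a_t=t^{-1/4}\psi(V_t)$, where $\psi(v)=\big(\alpha/(\sqrt v+\epsilon_0)\big)^{1/2}$ is continuous, positive and strictly decreasing on $[0,L^2]$. Summed up to time $T$, the first term of (27) is $O(\sqrt T)$, and the second telescopes to $O(1)$.

For the third term, extend $(\xi_t)$ to a two-sided i.i.d. sequence and put $\tilde V_t=(1-\beta_2)\sum_{i\ge0}\beta_2^i\xi_{t-i}^2$. On our event, $V_t-\tilde V_t\to0$. The third term is therefore $\rho t^{-1/4}(\zeta_t+o(1))$, where

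$$\zeta_t=\frac{\big(\psi(\tilde V_t)-\psi(\tilde V_{t-1})\big)^2}{\psi(\tilde V_{t-1})}.$$

This sequence is bounded, stationary and ergodic. It vanishes only when $\xi_t^2=\tilde V_{t-1}$. Since $\xi_t^2$ is nonconstant and independent of $\tilde V_{t-1}$, we have $\mathbb E\zeta_t>0$.

By the ergodic theorem, the third terms sum to at least $cT^{3/4}$ for large $T$, almost surely on our event. Then (27) forces $x_T\to\infty$, so the event has probability zero. ∎
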